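# Resilient Information Aggregation with Three Actions and a Colluding Majority Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ senders observe the state of the world and report it to a mediator, who then recommends an action to a receiver. The mediator is $k$-resilient if in no state can a coalition of at most $k$ senders, possibly using shared randomness, misreport so that all its members gain. For two actions, Arieli, Geffner and Tennenholtz gave polynomial algorithms that recognize the implementable outcomes and implement them. We prove that neither algorithm has a counterpart for three actions. For every rational $\alpha\in(1/2,1)$ and $k=\lfloor\alpha n\rfloor$, deciding whether an outcome of an explicitly given three-action game is implementable is NEXP-hard. The version with a small constant gap in the senders' incentives is NEXP-complete. It follows, with no complexity assumption, that neither implementability nor its failure has polynomial-time checkable certificates, and that no deterministic polynomial algorithm can act as the mediator for all implementable outcomes. By contrast, under strong $k$-resilience with $k<n$, both tasks are polynomial for every fixed number of actions.

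## 1 Introduction

A platform that turns expert opinions into advice has to cope with experts who care about what the user does. It also has to cope with groups of experts who act together, since accounts are cheap and coordination is easy. The designer therefore needs to know which recommendation policies can be protected against collusion, and how to protect them.

Arieli, Geffner and Tennenholtz [2] formalized this question with *information aggregation games*. There are $n$ senders who know the state, a receiver who does not, and a mediator between them. If coalitions have size $k<n/2$, the mediator can believe the majority. The real question is what can be done when a majority may collude.

For a receiver with two actions, [2] gives a complete answer. Although there are exponentially many coalitions, their combined effect is captured by quadratically many linear inequalities. These inequalities, and the mediator's response to any list of reports, can be computed in polynomial time. The same argument handles *$k$-resilience*, where a coalition deviates only if all its members gain, and *strong $k$-resilience*, where a gain for one member is enough.

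Users usually have more than two options, so it is natural to ask how far this theory extends. We show that, for $k$-resilience, it stops at two. We consider coalitions that form after seeing the state and that may randomize jointly. If they may contain any fixed fraction $\alpha\in(1/2,1)$ of the senders, then implementability with three actions is NEXP-hard. The input is an explicit table with three utilities for each sender and state, and all senders have the same information. The hardness remains if we tolerate deviations that gain less than a small constant.

Because NEXP is known to differ from NP, the consequences are unconditional. There is no efficiently computable linear description of the implementable outcomes, and there is no general polynomial-time mediator. With a larger, but still fixed, number of actions, the receiver's optimal utility is also NEXP-hard to compute.

The difficulty comes from a choice that is absent with two actions. A coalition whose members want different things may agree on a lottery over lies even if it cannot agree on any single lie. To prevent this, the mediator must select a weighting of the members and keep their weighted gain nonpositive on every report that they can produce. There is one such selection for each coalition in each state, and coalitions that can produce the same report constrain each other. We show that these constraints can encode a nondeterministic computation of exponential length.

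Strong resilience leaves the mediator no such choice, and we show that it is polynomial for every fixed number of actions. The two notions, which behave alike with two actions, are thus provably far apart with three.

### 1.1 Related Work

The closest work is [2], from which we take the model. In [3], the same authors study mediation with two senders and two actions. They list larger action sets and colluding senders as open problems, and [2] resolves the second for two actions. We address the two together. Resilient equilibria were introduced by Abraham, Dolev, Gonen and Halpern [1]. In allowing a coalition to correlate its deviation we follow Geffner and Halpern [9].

The lower bounds that we know for neighboring problems are at the level of NP or PPAD. Babichenko, Talgam-Cohen, Xu and Zabarnyi [5] prove NP-hardness results for unmediated cheap talk with one sender. Hossain et al. [10] prove PPAD-hardness for persuasion with several senders. Conitzer and Sandholm [8] show that the existence of a strong Nash equilibrium is NP-hard to decide; see Liu, Farina and Ozdaglar [11] for recent work on coalitional deviations. Without collusion, and with a fixed number of agents, randomized mechanisms can be designed by linear programming [7].

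Our reduction starts from a NEXP-complete problem of Babai, Fortnow and Lund [4]. It is known from other areas that an explicit input can be NEXP-hard when the object sought is a function on a large product. An example is the product homomorphism problem [6]. Our positive result uses Helly's theorem, which plays a related role in Byzantine vector agreement [12].

## 2 Model

An *information aggregation game* $\Gamma=(S,A,\Omega,p,u)$ has a set $S$ of $n$ senders, a receiver $r$, a finite set $A$ of actions, and a finite set $\Omega$ of states with a prior $p$ of full support. Player $i\in S\cup\{r\}$ gets utility $u(i,\omega,a)\in[0,1]$ from action $a$ in state $\omega$. We extend $u$ linearly to lotteries $q\in\Delta A$. As an input to an algorithm, a game is given by listing $p$ and $u$ as rational numbers.

All senders observe the state and simultaneously send a message to the mediator. The mediator recommends an action, and the receiver then acts.

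### 2.1 Game mechanisms

As in [2], we restrict attention to mechanisms in which senders are asked for the state and the receiver is asked to follow the recommendation. A *mechanism* is thus a map $g:\Omega^n\to\Delta A$ from message profiles to lotteries. Its *outcome* is the map $o(\omega)=g(\omega,\dots,\omega)$. An outcome is *obedient* if the receiver is willing to follow it, that is, if for all $a,a'\in A$,
$$\sum_{\omega}p(\omega)\,o(\omega)(a)\,\big(u(r,\omega,a)-u(r,\omega,a')\big)\ge 0 .$$

Fix $1\le k<n$ and write $h=n-k$. A *coalition* is a nonempty set of at most $k$ senders. Coalition $C$ *reaches* the profile $\vec m$ in state $\omega$ if $m_i=\omega$ for all $i\notin C$. The *gain* of sender $i$ from a lottery $q$ in state $\omega$ is
$$\gamma_{i,\omega}(q)=u(i,\omega,q)-u(i,\omega,o(\omega)).$$

### 2.2 Resilient equilibria

A *deviation* of $C$ in $\omega$ is a probability distribution over the profiles that $C$ reaches in $\omega$.

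**Definition 1.** A mechanism is *$(k,\varepsilon)$-resilient* if no coalition has, in any state, a deviation that gives each of its members an expected gain greater than $\varepsilon$. It is *$k$-resilient* if it is $(k,0)$-resilient. It is *strongly $k$-resilient* if no deviation gives any member of the deviating coalition a positive expected gain.

An outcome is *implementable* if it is obedient and is the outcome of a $k$-resilient mechanism. We define *$\varepsilon$-implementable* and *strongly implementable* outcomes in the same way.

Two conventions in this definition are used in our proofs. First, deviations are evaluated state by state, as in the characterization of [2, Lemma 2]. Second, a coalition may randomize jointly, as in [9]. With two actions the second convention has no effect on $k$-resilience. Indeed, if all members gain from a deviation, then they all prefer the same action, and some profile in the support already raises its probability. With three actions this argument fails.

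**Example 1.** Let $A=\{0,1,2\}$ and suppose that $o(\omega)$ is action $0$. In $\omega$, sender 1 values only action $1$ and sender 2 values only action $2$. The mediator can let the coalition $\{1,2\}$ obtain action $1$, since sender 2 gains nothing from it. It can instead let the coalition obtain action $2$. It cannot allow both, since a coin flip between the two lies benefits both senders.

The following standard application of the minimax theorem describes this choice in general.

**Lemma 1.** *A mechanism $g$ is $(k,\varepsilon)$-resilient if and only if, for every state $\omega$ and coalition $C$, there is a convex combination $f$ of the functions $\gamma_{i,\omega}$, $i\in C$, such that $f(g(\vec m))\le\varepsilon$ for all $\vec m$ that $C$ reaches in $\omega$.*

*Proof.* Consider the finite zero-sum game in which the maximizer picks a profile $\vec m$ reached by $C$, the minimizer picks $i\in C$, and the payoff is $\gamma_{i,\omega}(g(\vec m))$. Both conditions say that all these games have value at most $\varepsilon$. ∎

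We call $f$ a *guard* of $C$ in $\omega$.

The *$\varepsilon$-gap problem* is to distinguish, given $\Gamma$, $k$ and a rational outcome $o$, the case that $o$ is implementable from the case that $o$ is not $\varepsilon$-implementable. Guards give upper bounds on its complexity.

**Proposition 1.** *Fix a rational $\varepsilon>0$. The $\varepsilon$-gap problem is in P if $k<n/2$, in $\Pi_2^p$ if $k=n/2$, and in NEXP for all $k$.*

*Proof.* Obedience can be checked directly. If $k<n/2$, following the majority implements every obedient outcome, as observed in [2].

For general $k$, take a $k$-resilient mechanism and round its lotteries at the non-unanimous profiles to a grid of mesh at most $\varepsilon/|A|$. The result is $(k,\varepsilon)$-resilient and has the same outcome. We can guess such a table and check Lemma 1 by linear programming, all in exponential time.

Let $k=n/2$. Call a profile a *tie* if two states are each reported by $n/2$ senders. Any other profile is reached in at most one state $\omega$. If it is, we may assume that its lottery is $o(\omega)$, where all guards in $\omega$ vanish. A tie with halves $T$ and $S\setminus T$ is reached only by the coalitions $T$ and $S\setminus T$, and these reach no tie with different halves. It therefore suffices to check that, for every $T$, there is a table of at most $|\Omega|^2$ rounded lotteries for which these two coalitions have guards in every state. This is a $\Pi_2^p$ condition. ∎

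## 3 Main Results

Our main theorem shows that the NEXP upper bound is tight as soon as there are three actions and coalitions contain a fixed fraction of the senders above one half.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ with the following property. For every rational $\alpha\in(1/2,1)$ and every fixed number of actions $|A|\ge3$, the $\varepsilon$-gap problem with $k=\lfloor\alpha n\rfloor$ is NEXP-complete. In particular, deciding implementability is NEXP-hard. Hardness holds even if all utilities and all lotteries $o(\omega)$ are taken from fixed finite sets.*

In the rest of this section, $\varepsilon$ is this constant. The first consequence rules out an analogue of [2, Theorem 1].

**Corollary 1.** *For three actions and $k=\lfloor\alpha n\rfloor$ with rational $\alpha\in(1/2,1)$, implementability is neither in NP nor in coNP. In particular, no polynomial algorithm produces a system of linear inequalities, even with auxiliary variables, that describes the implementable outcomes.*

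The second concerns the best platform for the receiver.

**Corollary 2.** *There is a fixed number of actions for which the following holds. For $k=\lfloor\alpha n\rfloor$ with rational $\alpha\in(1/2,1)$, it is NEXP-hard to distinguish games in which some implementable outcome gives the receiver utility $1$ from games in which every implementable outcome gives her less than $1-\varepsilon/|\Omega|$.*

One might still hope to run the mediator efficiently when the outcome is promised to be implementable, as in [2, Theorem 2]. This is also impossible.

**Theorem 2.** *Let $|A|=3$ and $k=\lfloor\alpha n\rfloor$ with rational $\alpha\in(1/2,1)$. There is no deterministic polynomial algorithm $\pi$ such that, whenever $o$ is implementable in $\Gamma$, the map $\vec m\mapsto\pi(\Gamma,o,\vec m)$ is a $(k,\varepsilon)$-resilient mechanism with outcome $o$.*

For strong resilience, all these tasks remain tractable.

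**Theorem 3.** *Fix the number of actions. Given $\Gamma$ and $1\le k<n$, one can compute in polynomial time a system of linear inequalities whose solution set projects onto the set of strongly implementable outcomes. Hence the best such outcome for any player can be found in polynomial time. Moreover, given a strongly implementable outcome, a strongly $k$-resilient mechanism with that outcome can be evaluated on each profile in polynomial time.*

We prove Theorem 1 in Section 4, Theorem 2 and the corollaries in Section 5, and Theorem 3 in Section 6.

## 4 Proof of Theorem 1

Membership in NEXP is part of Proposition 1. It suffices to prove hardness for three actions, since actions can be duplicated.

We identify $\Delta A$ with a triangle in the plane, so that gains are affine functions. The main idea can be seen in a state $\omega$ where every sender who is not indifferent has one of three gains,
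$$\lambda=b,\qquad \mu=b-a,\qquad \rho=a-2b. \tag{1}$$
Here $(a,b)$ are coordinates centered at $o(\omega)$. These functions sum to zero, so $o(\omega)$ is the only point at which all three are nonpositive.

We will force one coalition to have guard $\rho$. Suppose that a second coalition has guard $\lambda$. Their intersection will consist of senders with gain $\mu$, so it has guard $\mu$. If this intersection reports another state $\omega'$, all three guards apply and the mediator must output $o(\omega)$. But the same profile is reached in $\omega'$ by the complement of the intersection. That coalition must then have a guard that is nonpositive at $o(\omega)$. In this way, one choice of guard forces another, in a different state and for a different coalition.

Section 4.1 defines a NEXP-hard problem about such implications between sets. Section 4.2 lays it out in the plane, and Section 4.3 builds the game. Sections 4.4 and 4.5 prove the two directions of the reduction.

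### 4.1 Propagation systems

A *propagation system* consists of a finite set $D$, a list of predicates, and a list of rules.

- Each predicate $P$ has a *side* in $\{0,1\}$ and a *universe* $D_P\subseteq D$ of even size $2N_P$. The *arguments* of $P$ are the subsets of $D_P$ of size $N_P$.
- A *rule from $P$ to $Q$* is a triple $(P,Q,Y)$, where $P$ and $Q$ have opposite sides, $Y\subseteq D_Q$, and $|Y|\ge N_Q$.
- There are two *start predicates* $P_0,P_1$, on sides $0,1$. They have a common universe $D_0$ and no incoming rules.
- There are three *end predicates* $E_1,E_2,E_3$, on sides $0,0,1$. They have a common universe $D_E$ and no outgoing rules.

A *solution* assigns a truth value to $P(X)$, for every predicate $P$ and argument $X$, so that:

- **(S1)** For each rule $(P,Q,Y)$, $P(X)$ implies $Q(X')$ for all arguments $X'\subseteq Y\setminus X$ of $Q$.
- **(S2)** For each argument $X$ of $P_0$, at least one of $P_0(X)$ and $P_1(D_0\setminus X)$ holds.
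- **(S3)** There is no $X$ for which $E_1(X)$, $E_2(X)$ and $E_3(D_E\setminus X)$ all hold.

A *copy rule* has $Y=D_P=D_Q$, so it says that $P(X)$ implies $Q(D_P\setminus X)$. Two consecutive copy rules pass an argument on unchanged.

**Lemma 2.** *Deciding whether a propagation system has a solution is NEXP-hard.*

*Proof.* We reduce from oracle-3-satisfiability, which is NEXP-complete [4]. The input is a Boolean formula $\Phi(w,v_1,v_2,v_3,\beta_1,\beta_2,\beta_3)$, where $w$ is a block of variables, each $v_i$ is a block of $\nu$ variables, and each $\beta_i$ is a single variable. The question is whether some $O:\{0,1\}^\nu\to\{0,1\}$ makes $\Phi(w,v_1,v_2,v_3,O(v_1),O(v_2),O(v_3))$ true for all $w,v_1,v_2,v_3$. We assume that the gates of $\Phi$ have fan-in at most two.

For each Boolean variable $\xi$ create a pair of elements $\{\xi^0,\xi^1\}$. An assignment is encoded by the set that contains $\xi^c$ whenever $\xi$ has value $c$. Let $D_0$ consist of the pairs for a new block $v$ of $\nu$ variables. Let $W$ consist of the variables of $\Phi$ and one variable for each of its gates, and let $D_E$ consist of the pairs for $W$.

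A *step* from $P$ to $Q$, both on side $0$, is a rule $(P,Q^\circ,Y)$ followed by a copy rule from $Q^\circ$ to $Q$, where $Q^\circ$ is a new predicate. We use three kinds of steps.

- *Append $\xi^c$.* Take $D_Q=D_P\cup\{\xi^0,\xi^1\}$ for a new variable $\xi$, and $Y=D_P\cup\{\xi^{1-c}\}$. This sends $X$ to $X\cup\{\xi^c\}$.
- *Test $F$*, where $F\subseteq D_P$ encodes a partial assignment. Take $D_Q=D_P$ and $Y=D_P\setminus F$. This passes $X$ on if $F\subseteq X$. Otherwise $|Y\setminus X|<N_Q$, and nothing is implied.
- *Drop*, when $D_P=D_0\cup D_E$. Take $D_Q=Y=D_E$. This sends $X$ to $X\cap D_E$ whenever $X$ contains exactly half of $D_E$.

Let $V_0=P_0$, and let $V_1$ be a new predicate with a copy rule from $P_1$. For each $i\in\{1,2,3\}$ and $j\in\{0,1\}$, build a chain from $V_j$ to $E_i$ through new predicates as follows.

1. Append the variables of $W$ one at a time, with two parallel steps for the two values.
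2. Check, one condition at a time, that each bit of $v$ equals the corresponding bit of $v_i$, that $\beta_i=j$, that each gate has the correct value, and that the output of $\Phi$ is false. Each condition involves at most three variables, and is checked by parallel tests, one for each satisfying assignment.
3. Drop. If $i=3$, add a final copy rule.

An argument of $V_j$ that survives the tests contains an element of each of the $\nu$ pairs. Since it has size $\nu$, it encodes a value of $v$. Hence the chain forces $E_i$ exactly at the encodings of the evaluations of $\Phi$ that are false, have $\beta_i=j$, and have $V_j$ true at the encoding of $v_i$. For $i=3$, the encodings are complemented.

Suppose that $O$ is a satisfying function. Make $P_0(X)$ true exactly when $X$ encodes some $v$ with $O(v)=0$, and make $P_1(D_0\setminus X)$ true for all other $X$. Make everything else true only when forced by (S1). A violation of (S3) would be a false evaluation with $\beta_i=O(v_i)$ for all $i$, so we have a solution.

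Conversely, given a solution, (S2) lets us choose $O(v)$ so that $V_{O(v)}$ holds at the encoding of $v$. A false evaluation with $\beta_i=O(v_i)$ for all $i$ would then violate (S3). ∎

### 4.2 Layout in the plane

We write $(x,y)$ for the standard coordinates. A *frame* $(z,d,e)$ consists of a *pivot* $z\in\mathbb Z^2$ and two orthogonal unit vectors $d,e$ parallel to the axes. It gives the point $z+ad+be$ the coordinates $(a,b)$, and it defines affine functions $\lambda,\mu,\rho$ by (1).

A frame *feeds* a pair $(\lambda',\mu')$ of affine functions if:

- **(F1)** $\lambda'(z)=0$ and $\mu'(z)\ge1$.
- **(F2)** For some $\ell\in\{1,2\}$, both $\lambda'$ and $\mu'$ are nonpositive at $q_\lambda=z+\ell d$ and at $q_\rho=z+\ell(2d+e)$.

Note that $\lambda,\mu\le0$ at $q_\lambda$, and $\rho,\mu\le0$ at $q_\rho$.

Every predicate $P$ other than the end predicates will get a frame, with pivot $z_P$ and functions $\lambda_P,\mu_P,\rho_P$. The start predicates get the frames
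$$P_0:\ \big((100,0),(1,0),(0,1)\big),\qquad P_1:\ \big((-100,0),(-1,0),(0,1)\big),$$
so that
$$\lambda_{P_0}=\lambda_{P_1}=y,\qquad \mu_{P_0}=y+100-x,\qquad \mu_{P_1}=y+100+x. \tag{2}$$

The end predicates get the pairs of functions in the following table. The table also gives a frame that feeds each pair with $\ell=1$.

| | $\lambda_{E_i}$ | $\mu_{E_i}$ | feeding frame $(z,d,e)$ | $q_\lambda$ | $q_\rho$ |
|---|---|---|---|---|---|
| $E_1$ | $y$ | $-x-y$ | $(-1,0),(1,0),(0,-1)$ | $(0,0)$ | $(1,-1)$ |
| $E_2$ | $x$ | $-x-y$ | $(0,-1),(0,1),(-1,0)$ | $(0,0)$ | $(-1,1)$ |
| $E_3$ | $1-x-y$ | $-y$ | $(2,-1),(0,1),(1,0)$ | $(2,0)$ | $(3,1)$ |

**Lemma 3.** *In polynomial time, and without changing whether it has a solution, a propagation system can be modified and given frames so that:*

- **(L1)** *The frames come from a fixed finite set, all pivots have $y\ge-6$, and the start predicates have the frames above.*
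- **(L2)** *For each rule from $P$ to $Q$, the frame of $P$ feeds $(\lambda_Q,\mu_Q)$.*
- **(L3)** *No two rules join the same two predicates, in either direction. Each $E_i$ has a single incoming rule, from a predicate $F_i$, and $F_1,F_2,F_3$ are distinct.*
- **(L4)** *For $j=0,1$ there are copy rules $P_j\to Q_j\to Q_j'$, where $Q_0,Q_1,Q_0',Q_1'$ are distinct non-end predicates. The predicates $P_j$ and $Q_j$ occur in no other rule, and $Q'_j$ occurs in exactly one other rule.*

*Proof.* A *move* replaces a frame $(z,d,e)$ by $(z+\ell d',d',e')$, where $\ell\in\{1,2\}$ and $(d',e')$ is one of $(d,-e)$, $(e,-d)$ and $(-e,-d)$. In the coordinates of the old frame, the new pair $(\lambda',\mu')$ is, respectively,
$$(-b,\ \ell-a-b),\qquad(-a,\ \ell-a-b),\qquad(-a,\ \ell-a+b).$$
Evaluating at $(0,0)$, $(\ell,0)$ and $(2\ell,\ell)$ shows that the old frame feeds the new pair in each case.

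With moves, the pivot can follow any rectilinear lattice path that starts in direction $d$ and never reverses direction. After a turn, the new $e$ is the negative of the old $d$. We can therefore arrive at a prescribed frame $(z^*,d^*,e^*)$ along a path whose last two segments have directions $-e^*$ and $d^*$ and lengths $2$ and $1$. The segment of length $2$ can be covered by one move or by two, so the number of moves can be made odd.

Now add two consecutive copy rules before each start predicate and after each end predicate, and let the new extremities be the start and end predicates. Give $P_0,P_1$ the frames above, and give the predecessor $F_i$ of $E_i$ its frame from the table. Give all other non-end predicates the frame $((0,0),(1,0),(0,1))$.

For each ordered pair of these six frames, fix a sequence of an odd number of moves, at least three, from the first to the second. All six pivots have $y\in\{-1,0\}$, so the paths can be kept in $y\ge-6$. Subdivide each rule that does not enter an end predicate by inserting an even number of copy rules before it, so that there is one rule per move. Give the new predicates the intermediate frames. Pairs of copy rules do not affect solvability, and (L1)–(L4) hold. ∎

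From now on the system is as in Lemma 3. Let $\varphi_P$ be the point with coordinates $(-2,-1)$ in the frame of $P$, so that
$$\rho_P(\varphi_P)=0,\qquad \mu_P(\varphi_P)=1.$$

Consider the points $z,q_\lambda,q_\rho,\varphi$ of all frames in (L1), together with $(0,0)$, $(1,0)$, $(0,1)$ and $(0,-10)$. They form a fixed finite subset of the half-plane $y\ge-10$. Fix a triangle $\Theta$ with integer vertices that contains them, subject to one more requirement:

- If $\alpha<2/3$, then $\Theta$ lies in the half-plane $y\ge-10$.
- If $\alpha\ge2/3$, then $\Theta$ also contains $(0,-100)$.

The three actions are the vertices of $\Theta$, and a lottery is identified with its mean.

### 4.3 The game

**Senders.** The senders include the elements of $D$, a *name* $c_P$ for each predicate, and a *key* $\kappa_P$ for each non-end predicate. These are all distinct, except that $c_{E_1}=c_{E_2}$. Names and keys inherit the sides of their predicates. Let $L$ be the number of senders listed so far.

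Choose $n=O(L)$ so that $k=\alpha n$ is an integer and
$$h>L,\qquad n-2h>L,\qquad\text{and, if }\alpha<2/3,\quad 3h-n>L .$$
Among the remaining senders, fix two disjoint ordered *pools* of size $h$, one for each side.

Two predicates are *neighbors* if a rule joins them, or if they form one of the pairs $\{P_0,P_1\}$, $\{E_1,E_3\}$, $\{E_2,E_3\}$. Neighbors have opposite sides. The *base* $B_P$ of a predicate $P$ consists of:

- its name $c_P$;
- all names of the opposite side, except the names of the neighbors of $P$;
- all keys of its own side;
- an initial segment of the pool of its own side, chosen so that $|B_P|=h-N_P$.

Let
$$Z=S\setminus(B_{P_0}\cup B_{P_1}\cup D_0),$$
which has size $n-2h$. If $\alpha<2/3$, we make one change: we add $Z$ to $B_{Q_0}$ and to $B_{Q_1}$, and shorten their pool segments so that their sizes stay the same. The choice of $n$ ensures that all pool segments are nonempty.

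The *address* of $P(X)$ is the set $T_P(X)=B_P\cup X$, which has size $h$. Finally, put
$$R_P=B_P\setminus\{\kappa_P\}\ \text{ for non-end }P,\qquad R_{E_1}=R_{E_2}=B_{E_1}\cap B_{E_2},\qquad R_{E_3}=B_{E_3}.$$
Note that $B_{E_1}=R_{E_1}\cup\{c_{F_2}\}$ and $B_{E_2}=R_{E_2}\cup\{c_{F_1}\}$.

**Lemma 4.**

- **(B1)** *If $P$ and $Q$ are neighbors, then $B_P$ is disjoint from $B_Q\cup D_P\cup D_Q$.*
- **(B2)** *The only name of the side of $P$ that belongs to $B_P$ is $c_P$.*
- **(B3)** *$R_P$ contains $c_P$, the first sender of the pool of its side, and all keys of its side other than $\kappa_P$.*
- **(B4)** *If $R_P\cap R_Q=\emptyset$, then $P$ and $Q$ are neighbors, up to exchanging $E_1$ with $E_2$.*

*Proof.* Before the change, (B1)–(B3) follow from the definition of the bases.

Consider the change. The set $Z$ contains no keys and is disjoint from $D_0$. By (L4), its only names are $c_{Q_0}$ and $c_{Q_1}$, and both already belonged to $B_{Q_0}$ and to $B_{Q_1}$. So (B2) and (B3) are preserved.

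The neighbors of $Q_j$ are $P_j$ and $Q'_j$, and all three have universe $D_0$. For (B1) it remains to check that $B_{Q'_j}$ avoids $Z$. This base contains neither $c_{Q_j}$, the name of a neighbor, nor $c_{Q_{1-j}}$, another name of its own side. Moreover, $Q'_j$ and $P_j$ have the same side, the same universe and two neighbors each. They therefore have the same pool segment, which avoids $Z$.

For (B4), predicates on the same side share the first sender of a pool. If $P$ and $Q$ are on opposite sides and are not neighbors, even after exchanging $E_1$ with $E_2$, then $c_P\in R_P\cap R_Q$. ∎

**States.** We describe a state $\omega$ by giving $o(\omega)$ and a *type* for each sender. A type is an affine function that vanishes at $o(\omega)$. Put $\eta=1/200$. Fix an integer $K$ such that $|\mu-\rho|\le K\eta$ on $\Theta$ for every frame in (L1).

1. For each rule $(P,Q,Y)$ there is a *rule state* $\omega$ with outcome $z_P$. Put $M_\omega=B_Q\cup Y$. The senders in $R_P$ have type $0$, the key $\kappa_P$ has type $\rho_P$, the senders in $M_\omega$ have type $\mu_P$, and all others have type $\lambda_P$. We say that this state *belongs to* $P$.
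2. The *gate* has outcome $(0,0)$ and belongs to $E_1$ and $E_2$. The senders in $R_{E_1}$ have type $0$, the name $c_{F_i}$ has type $\lambda_{E_i}$ for $i=1,2$, and all others have type $-x-y$.
3. The *sink* has outcome $(1,0)$ and belongs to $E_3$. The senders in $R_{E_3}$ have type $0$, the name $c_{F_3}$ has type $\lambda_{E_3}$, and all others have type $\mu_{E_3}$.
4. For each rule state $\omega$ belonging to $P$ and each $\tau\in\{0,1/K,\dots,1\}$ there is a *probe* with outcome $\varphi_P$. The senders in $M_\omega\cup\{\kappa_P\}$ have type $0$. All others have type $\tau-f_\tau$, where $f_\tau=(1-\tau)\rho_P+\tau\mu_P$.
5. If $\alpha\ge2/3$ there is a *floor* state with outcome $(0,-10)$. The senders in $Z$ have type $0$, and all others have type $-y-10$.

States of the first three kinds are *main states*. We write $\omega_j$ for the unique state that belongs to $P_j$. In every state that belongs to a predicate $P$, the following hold.

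- **(T1)** The first sender of the opposite pool has type $\mu_P$.
- **(T2)** If there is a rule from $P'$ to $P$, or if $\{P,P'\}=\{P_0,P_1\}$, then $c_{P'}$ has type $\lambda_P$.
- **(T3)** The senders of types $\lambda_P$ and $\mu_P$ are exactly those outside $B_P$.

For the gate and the sink these hold by definition. For a rule state $(P,Q,Y)$, (T1) follows from (B3), and (T3) from (B1). For (T2), we have $c_{P'}\notin B_P$ by (B1). Also $P'\ne Q$, by (L3) or because start predicates have no incoming rules, so $c_{P'}\notin B_Q$ by (B2).

**Utilities.** All types come from a fixed finite set. Let $U$ be an integer that bounds their absolute values on $\Theta$, for both choices of $\Theta$. A sender of type $f$ gets utility $\frac12+\frac{f(q)}{2U}$ from the vertex $q$, so her gain function is $f/(2U)$. The prior is uniform and the receiver is indifferent, so $o$ is obedient.

Set $\varepsilon=\eta/(2U)$. From now on we scale gains by $2U$. Guards are then convex combinations of types, and the tolerance $\varepsilon$ becomes $\eta$. The whole construction takes polynomial time.

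### 4.4 From a mechanism to a solution

**Proposition 2.** *If $o$ is $\varepsilon$-implementable, then the propagation system has a solution.*

*Proof.* Fix a $(k,\varepsilon)$-resilient mechanism $g$ with outcome $o$, and fix guards as in Lemma 1.

The complement of an address $T_P(X)$ is a coalition of size $k$. By (T3), its guard in a state belonging to $P$ has the form
$$(1-s)\lambda_P+s\mu_P,\qquad s\in[0,1].$$
Declare $P(X)$ true if $s\le1/4$ in every state that belongs to $P$. We show that this is a solution.

*The probes.* Let $\omega$ be a rule state $(P,Q,Y)$, and let $C_\omega=M_\omega\cup\{\kappa_P\}$. Then $h\le|C_\omega|\le h+L\le k$, so $C_\omega$ and its complement are both coalitions. The guard of $C_\omega$ in $\omega$ is $f_t$ for some $t\in[0,1]$.

Take the probe for $\omega$ whose parameter satisfies $t\le\tau\le t+1/K$. Let $q$ be the output of $g$ when $C_\omega$ reports this probe and everyone else reports $\omega$. This profile is reached by $C_\omega$ in $\omega$, and by its complement in the probe. Hence $f_t(q)\le\eta$ and $\tau-f_\tau(q)\le\eta$. By the choice of $K$, we have $|f_\tau(q)-f_t(q)|\le\eta$. Therefore
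$$t\le\tau\le3\eta<1/4. \tag{3}$$

*Condition (S1).* Keep the same $\omega$. Suppose that $P(X)$ is true and that $X'\subseteq Y\setminus X$ is an argument of $Q$. Let $\omega'$ be any state that belongs to $Q$. Let $q$ be the output when $T_Q(X')$ reports $\omega'$ and everyone else reports $\omega$, and let $(a,b)$ be its coordinates in the frame of $P$.

The set $T_Q(X')$ is contained in $M_\omega$, and by (B1) it is disjoint from $T_P(X)$. So the profile is reached in $\omega$ by the three coalitions $S\setminus T_P(X)$, $T_Q(X')$ and $C_\omega$. Their guards give
$$b-sa\le\eta,\qquad b-a\le\eta,\qquad(1-2t)a-(2-3t)b\le\eta,$$
where $s\le1/4$ by assumption and $t\le1/4$ by (3).

The third inequality implies $b\ge\theta a-\eta$, where $\theta=\frac{1-2t}{2-3t}\in[\frac25,\frac12]$. If $a\ge0$, the first inequality gives $(\frac25-\frac14)a\le2\eta$. If $a<0$, the second gives $|a|\le4\eta$. In both cases $|a|\le14\eta$. Since $\theta a-\eta\le b\le sa+\eta$, also $|b|\le14\eta$.

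The same profile is reached in $\omega'$ by $S\setminus T_Q(X')$. Let its guard be $f=(1-s')\lambda_Q+s'\mu_Q$. By (F1), $f(z_P)\ge s'$. The coefficients of $x$ and $y$ in $f$ have absolute value at most $1$, so
$$s'\le f(z_P)\le f(q)+28\eta\le29\eta<1/4 .$$
Since $\omega'$ was arbitrary, $Q(X')$ is true.

*Condition (S2).* Let $T_{P_0}(X)$ report $\omega_0$ and let $T_{P_1}(D_0\setminus X)$ report $\omega_1$. The remaining senders form $Z$. Let them report the floor if it exists, and $\omega_0$ otherwise. Let $(x,y)$ be the output.

We claim that $y\ge-10-\eta$. If $\alpha<2/3$, this holds on all of $\Theta$. If $\alpha\ge2/3$, then $S\setminus Z$ has size $2h\le k$. It reaches the profile in the floor state, where its guard is $-y-10$, and the claim follows.

By (2), the guards of the complements of the two addresses give
$$y+s_0(100-x)\le\eta,\qquad y+s_1(100+x)\le\eta .$$
One of $100-x$ and $100+x$ is at least $100$. The corresponding $s_j$ is at most $(10+2\eta)/100<1/4$, which proves (S2).

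*Condition (S3).* Suppose that $E_1(X)$, $E_2(X)$ and $E_3(D_E\setminus X)$ are all true. Let $(x,y)$ be the output when $T_{E_3}(D_E\setminus X)$ reports the sink and everyone else reports the gate. By (B1), the complements of the first two addresses reach this profile in the gate. The complement of the third reaches it in the sink. Hence, for some $s_1,s_2,s_3\in[0,1/4]$,
$$(1-2s_1)y-s_1x\le\eta,\qquad(1-2s_2)x-s_2y\le\eta,\qquad(1-s_3)(1-x-y)-s_3y\le\eta .$$
Let $\delta=\max\{x,y,0\}$. The first two inequalities give $\delta\le\delta/2+2\eta$, so $\delta\le4\eta$. The left side of the third is then at least $\frac34(1-8\eta)-\eta>\eta$, a contradiction. ∎

### 4.5 From a solution to a mechanism

**Proposition 3.** *If the propagation system has a solution, then $o$ is implementable.*

*Proof.* Fix a solution, and call an address $T_P(X)$ true or false according to the value of $P(X)$. We choose a guard for every coalition in every state. We then find, for every profile, a point of $\Theta$ at which the guards of all coalitions that reach the profile are nonpositive. By Lemma 1 this suffices.

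**Live states.** Let $I(\omega)$ be the set of senders of type $0$ in $\omega$. Given a profile, let $S_\omega$ be the set of senders who report $\omega$. Call $\omega$ *live* if $I(\omega)\subseteq S_\omega$ and $|S_\omega|\ge h$. Distinct live states have disjoint sets $I(\omega)$.

By (B4), at most two main states are live, and if there are two, then they belong to neighbors.

A probe for the rule $(P,Q,Y)$ has $B_Q\cup\{\kappa_P\}$ among its senders of type $0$. By (B3), this set meets $R_{P'}$ for every $P'\ne P$. It also meets the corresponding set for every rule $(P',Q',Y')$. Indeed, if $P$ and $P'$ have the same side, then $B_Q$ and $B_{Q'}$ share a pool sender, and otherwise $\kappa_P\in B_{Q'}$.

Thus, apart from the floor, at most two states are live. If there are two, they are one of the following:

1. a probe for a rule leaving $P$, and a state that belongs to $P$;
2. states that belong to $P$ and to $Q$, where there is a rule from $P$ to $Q$;
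3. the states $\omega_0$ and $\omega_1$;
4. the gate and the sink.

**Guards.** A coalition with a member of type $0$ gets the guard $0$. So does a coalition with three different nonzero types. This can happen only in a rule state or in the gate, where the three types sum to zero.

Among the remaining coalitions, call a coalition in a main state *critical* if it reaches some profile at which a second state, other than the floor, is live. Every other remaining coalition gets the type of an arbitrary member as its guard.

Let $C$ be critical in a state that belongs to $P$. It contains $I(\omega')$ for a state $\omega'$ paired with this state in the list above. Hence it contains the first sender of the opposite pool, who has type $\mu_P$ by (T1). So $C$ has type $\mu_P$ and at most one other type. We assign its guard as follows.

- **(G1)** If $P$ has a key and $\kappa_P\in C$, the guard is $\rho_P$.
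- **(G2)** If $C$ has a member of type $\lambda_P$ and is disjoint from some true address of $P$, the guard is $\lambda_P$.
- **(G3)** If neither applies, the guard is $\mu_P$.

In the gate, (G2) is tried for both $E_1$ and $E_2$, and it applies to at most one of them. There is one exception to these assignments.

- **(G4)** Suppose that $\alpha<2/3$, $P=P_j$ and $C\supseteq R_{P_{1-j}}$. Then the guard is $\mu_P$ if $C$ is disjoint from some false address of $P$, and it is $\lambda_P$ otherwise.

A coalition as in (G4) has a member of type $\lambda_P$ by (T2). So both guards are available to it, and it does not contain $\kappa_P$.

**Outputs.** If a coalition with a nonzero guard reaches a profile in $\omega$, then $\omega$ is live at that profile. So only live states need to be considered. With one exception, in Case 3 below, all our outputs have $y\ge-10$ and therefore satisfy the guards of the floor.

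If no state other than the floor is live, output $(0,-10)$. If exactly one such state $\omega$ is live, output $o(\omega)$, where all its guards vanish. In particular, the mechanism has outcome $o$.

Suppose now that two such states are live. Every coalition with a nonzero guard that reaches the profile in a main state is critical. We say that its guard is *present* in that state.

*Case 1: a probe and a state that belongs to $P$.* Every critical coalition that reaches the profile contains $\kappa_P$, since $\kappa_P$ reports the probe. So only $\rho_P$ can be present. Output $\varphi_P$, where $\rho_P$ and the types of the probe vanish.

*Case 2: $\omega$ belongs to $P$, $\omega'$ belongs to $Q$, and there is a rule from $P$ to $Q$.* A critical coalition that reaches the profile in $\omega'$ contains $R_P$, and hence $c_P$. By (T2), its types are exactly $\lambda_Q$ and $\mu_Q$. Its guard is therefore one of these two functions, and by (T3) it is disjoint from $B_Q$.

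If $\rho_P$ is not present in $\omega$, output the point $q_\lambda$ given by (L2) and (F2). Otherwise, if $\lambda_P$ is not present in $\omega$, output $q_\rho$. In both cases all present guards are nonpositive.

It remains to treat the case in which both are present, as the guards of coalitions $C_\rho$ and $C_\lambda$. Both coalitions contain $S_{\omega'}$. Write $\omega=(P,\tilde Q,Y)$. Since $C_\rho$ has only the types $\rho_P$ and $\mu_P$,
$$S_{\omega'}\subseteq C_\rho\subseteq B_{\tilde Q}\cup Y\cup\{\kappa_P\}. \tag{4}$$
As $c_Q\in S_{\omega'}$, (B2) gives $c_Q=c_{\tilde Q}$. No predicate has rules to both $E_1$ and $E_2$, so $\tilde Q=Q$.

We claim that $C_\lambda$ is disjoint from a true address $T_P(X)$. This is immediate if its guard came from (G2). If it came from (G4), then $P=P_j$ and $Q=Q_j$. Since $R_{Q_j}$ contains $Z$ and $\kappa_{P_{1-j}}$,
$$C_\lambda\supseteq R_{P_{1-j}}\cup R_{Q_j}\supseteq B_{P_{1-j}}\cup Z .$$
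The complement of $C_\lambda$ is thus contained in $B_{P_j}\cup D_0$. It contains $B_{P_j}$ by (T3), and it has size at least $h$, so it contains an address of $P_j$. By (G4) this address is true, which proves the claim.

Since $\kappa_P\in T_P(X)$, the claim and (4) give
$$S_{\omega'}\subseteq B_Q\cup(Y\setminus X).$$
Let $C'$ be a critical coalition that reaches the profile in $\omega'$. Its complement is contained in $S_{\omega'}$, contains $B_Q$, and has size at least $h$. It therefore contains an address $T_Q(X')$ with $X'\subseteq Y\setminus X$, which is true by (S1). As $Q$ is not a start predicate, (G2) gives $C'$ the guard $\lambda_Q$.

So only $\lambda_Q$ can be present in $\omega'$. Output $z_P$. All types of $\omega$ vanish there, and so does $\lambda_Q$ by (F1).

*Case 3: $\omega_0$ and $\omega_1$.* By (T2), a critical coalition that reaches the profile in $\omega_j$ has exactly the types $\lambda_{P_j}$ and $\mu_{P_j}$. If $\mu_{P_j}$ is not present for some $j$, output $z_{P_{1-j}}$. There, $\lambda_{P_j}=y$ and all types of $\omega_{1-j}$ vanish.

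Otherwise, for $j=0,1$, let $T_j\subseteq S_{\omega_j}$ be the complement of a coalition with guard $\mu_{P_j}$ that reaches the profile. The sets $T_0$ and $T_1$ are disjoint, they have size at least $h$, and $T_j\supseteq B_{P_j}$.

If $\alpha<2/3$, then (G4) shows that each $T_j$ contains a false address of $P_j$. The two arguments are disjoint, hence complementary in $D_0$, contrary to (S2). So $\alpha\ge2/3$.

If the floor were live, then $T_0$ and $T_1$ would avoid $Z$. They would partition $B_{P_0}\cup B_{P_1}\cup D_0$, and so they would be addresses with complementary arguments. One of them would be true by (S2), and (G2) would give its complement the guard $\lambda_{P_j}$, a contradiction.

So the floor is not live. Output $(0,-100)\in\Theta$, where all functions in (2) are nonpositive.

*Case 4: the gate and the sink.* Suppose that $\lambda_{E_1}$, $\lambda_{E_2}$ and $\lambda_{E_3}$ were all present. By (G2), true addresses of $E_1$ and of $E_2$ would report the gate, and a true address of $E_3$ would report the sink. The first two arguments would both be the complement of the third in $D_E$, contrary to (S3).

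So some $\lambda_{E_i}$ is not present. Output $(0,1)$ if $i=1$, $(1,0)$ if $i=2$, and $(0,0)$ if $i=3$. The possible guards are $y$, $x$, $1-x-y$, $-x-y$ and $-y$. At the chosen point, all of them except $\lambda_{E_i}$ are nonpositive. ∎

Lemmas 2 and 3 and Propositions 2 and 3 together prove Theorem 1. ∎

## 5 Proof of Theorem 2 and of the Corollaries

The nondeterministic time hierarchy theorem [13] gives $\mathrm{NEXP}\not\subseteq\mathrm{NP}$. It also gives $\mathrm{NEXP}\not\subseteq\mathrm{coNP}$. Indeed, that inclusion would imply $\mathrm{NEXP}=\mathrm{EXP}=\mathrm{coNP}$, and since EXP is closed under complement, this class would equal NP. Corollary 1 follows from these facts and Theorem 1, as linear programming is polynomial.

*Proof of Theorem 2.* Suppose that $\pi$ exists. We may assume that it halts in polynomial time with a lottery on every input. Call $(\Gamma,o)$ *bad* if $o$ is not obedient, or if $\pi(\Gamma,o,\cdot)$ is not a $(k,\varepsilon)$-resilient mechanism with outcome $o$. No implementable instance is bad, and every instance that is not $\varepsilon$-implementable is bad.

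Being bad is in NP. Obedience and the values at the unanimous profiles can be checked directly. If a coalition has a deviation that gives every member more than $\varepsilon$, then by Carathéodory's theorem in the plane it has one supported on at most three profiles. We guess the state, the coalition and these profiles. We then run $\pi$ on them and maximize the smallest gain by linear programming.

Hence the $\varepsilon$-gap problem is in coNP. By Theorem 1, $\mathrm{NEXP}\subseteq\mathrm{coNP}$, a contradiction. ∎

*Proof of Corollary 2.* In Section 4, all points $o(\omega)$ lie in a fixed finite subset of $\Theta$. Add one action for each of these points, and let the senders value it as they value the corresponding lottery. Duplicate actions if necessary, so that their number is the same for both choices of $\Theta$. In state $\omega$, give the receiver utility $1$ for the action that corresponds to $o(\omega)$, and $0$ otherwise.

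If $o$ is implementable in the original game, take a mechanism that implements it and use the new actions at the unanimous profiles. The senders' gains do not change. The receiver gets utility $1$, so the new outcome is obedient.

Conversely, suppose that a $k$-resilient mechanism gives the receiver at least $1-\varepsilon/|\Omega|$. Since the prior is uniform, it recommends the correct action with probability at least $1-\varepsilon$ in every state. Raise these probabilities to $1$ at the unanimous profiles. Each unanimous profile is reached only in its own state, so every expected gain changes by at most $\varepsilon$. Now replace each new action by the lottery that it represents. The result is a $(k,\varepsilon)$-resilient mechanism for the original game with outcome $o$. ∎

## 6 Proof of Theorem 3

Call a pair $(\omega,i)$ *active* at a profile if at least $h$ senders other than $i$ report $\omega$. This holds exactly when some coalition that contains $i$ reaches the profile in $\omega$. Thus $g$ is strongly $k$-resilient if and only if $g(\vec m)$ lies in
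$$H_{\omega,i}=\{q\in\Delta A:\ u(i,\omega,q)\le u(i,\omega,o(\omega))\}$$
for every profile $\vec m$ and every pair $(\omega,i)$ that is active at it.

At the profile $(\omega,\dots,\omega)$, only pairs with state $\omega$ are active, and $o(\omega)$ lies in all their sets. Hence $o$ is the outcome of a strongly $k$-resilient mechanism if and only if, at every profile, the sets of the active pairs have a common point.

These sets are convex and lie in a space of dimension $|A|-1$. By Helly's theorem, they have a common point if and only if every subfamily of size at most $|A|$ does. Let $\mathcal F$ be the collection of families of at most $|A|$ pairs that are all active at a single profile. Then $o$ is strongly implementable if and only if it is obedient and there are lotteries $q_F$, for $F\in\mathcal F$, such that
$$u(i,\omega,q_F)\le u(i,\omega,o(\omega))\qquad\text{for all }(\omega,i)\in F .$$
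These conditions are linear in $o$ and the $q_F$, and there are $(n|\Omega|)^{O(|A|)}$ of them.

To test whether $F\in\mathcal F$, we may assume that every sender reports a state that occurs in $F$, since extra reports never make a pair inactive. Enumerate the at most $|A|^{|A|}$ possibilities for the reports of the senders that occur in $F$. For each possibility, every state in $F$ needs a known number of further reports. It remains to check whether these numbers sum to at most the number of senders that do not occur in $F$. The system can therefore be written down in polynomial time.

Finally, given a strongly implementable $o$, the mediator outputs $o(\omega)$ at the profile $(\omega,\dots,\omega)$. At any other profile it lists the active pairs and finds a common point of their sets by linear programming. ∎

## 7 Conclusion

For a fixed number of actions and coalitions of a fixed rational fraction $\alpha<1$ of the senders, we have located the point at which $k$-resilient aggregation becomes provably intractable. Implementability is polynomial if there are two actions [2] or if $\alpha<1/2$. Its gap version is in $\Pi_2^p$ at $\alpha=1/2$, and is NEXP-complete in all remaining cases. Strong resilience is polynomial throughout. A designer who asks for the stronger guarantee may lose some outcomes, but obtains a platform that can be optimized and run efficiently.

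Several questions remain. Our lower bound uses coalitions that form after seeing the state and share randomness. It does not cover coalitions that commit before the state is drawn, or whose members must randomize independently. We proved hardness of the receiver's optimal utility for some fixed number of actions, and we do not know whether three suffice. It is also open whether exact implementability, with no gap, belongs to NEXP, and whether three actions remain hard against a bare majority $k=\lfloor n/2\rfloor+1$.
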